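\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,amsfonts,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\jv}{\langle v\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Optimal control of the Boltzmann equation: from small forces to unclosed hydrodynamic equations}
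\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the macroscopic problem behind the optimal control of a colliding gas with Cucker--Smale alignment. The gas fills a torus of dimension at least two, and the collision kernel is $|v-v_*|^\gamma$ with $0<\gamma\le1$, which includes hard spheres. The control is a velocity-dependent force with quadratic cost and no prescribed bound on its derivatives. We first show that a smooth density comparable to a Maxwellian is a limit of smooth solutions of the Boltzmann equation with vanishing forces if and only if it conserves mass and momentum locally and energy globally. We deduce that, for smooth data with Gaussian upper and lower bounds, the optimal value is independent of the Knudsen number. It equals the value for the unclosed moment system, in which the stress and the heat flux are free. This problem has a minimizer, and its minimizers have the exponential turnpike property. If the initial alignment rate is not constant in space, every smooth controlled Euler flow is strictly more expensive, and the Euler value is strictly larger when the horizon or the control weight is small. Thus optimization does not commute with the Euler limit.
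\end{abstract}

\noindent\textbf{Keywords:}
{\small Optimal control, Boltzmann equation, hydrodynamic limit, moment closure, $h$-principle, exponential turnpike property}

\medskip
\noindent\textbf{AMS subject classification:} {\small 49J45, 35Q20, 93C20, 76P05}

\section{Introduction}

We study whether optimal control commutes with the passage from a kinetic equation to gas dynamics. The state is a density of particles that align their velocities and collide, and the control is a force. When collisions are frequent, one expects the density to stay near local Maxwellians, so that the problem reduces to a control problem for the Euler equations. We show that this expectation fails for the quadratic cost, and we determine the macroscopic problem that takes its place.

The step from particles to the mean-field equation does commute with optimization \cite{FS,FLOS}, and turnpike estimates at the mean-field level are proved in \cite{GHS,HZ1,BCST}. Less is known about the next step. Instantaneous controls for the pressure-less Euler alignment system are studied in \cite{ACH}, and numerical optimization under the Boltzmann equation in \cite{CSY}. In the absence of control, suitably prepared solutions of the Boltzmann equation converge to smooth Euler flows \cite{Nishida,Caflisch}.

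Our starting point is the hierarchy of Herty and Zhou \cite{HZ}. They take moments of the controlled kinetic Cucker--Smale equation \cite{HT} and obtain an unclosed system for the density $\rho$, the velocity $u$ and the internal energy $e$. They close it by a Maxwellian ansatz and propose the cost
\begin{equation}\label{G}
G(F_1,F_2)=\rho|F_1|^2+\frac{\rho}{2e}|F_2-u\cdot F_1|^2
\end{equation}
for the controls $F_1$ and $F_2$ of momentum and energy. Their derivation is formal, they point out that the hydrodynamic problem is not uniquely determined, and their turnpike theorem for it assumes that an optimal solution exists.

To test the Maxwellian closure we add the mechanism that should enforce it, namely the Boltzmann operator $\cC$ with Knudsen number $\eps$. We minimize
\begin{equation}\label{cost}
\mathcal J(\mu,f)=\int_0^T\!\!\int_{\TT^D}\!\int_{\R^D}\big(|v|^2+\lambda|f|^2\big)\mu\,dv\,dx\,dt
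\end{equation}
subject to
\begin{equation}\label{kin}
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big((A[\mu]+f)\mu\big)=\frac1\eps\,\cC(\mu,\mu),\qquad \mu|_{t=0}=\mu_0 .
\end{equation}
Here $A[\mu]$ is the alignment force of a smooth even kernel $\psi\ge0$. We take $D\ge2$, the collision kernel $|v-v_*|^\gamma$ with $0<\gamma\le1$, and smooth data with Gaussian upper and lower bounds. The control $f(t,x,v)$ is any smooth field of finite cost. The kinetic problem of \cite{FS,HZ} carries a fixed Lipschitz bound on $f$, whereas the hydrodynamic problems of \cite{HZ} do not. We impose no such bound, and this is essential for our results, which are the following.
\begin{itemize}
\item[(1)] The Boltzmann equation with arbitrarily small forces, $|f|\le\delta(1+|v|^2)^{1/2}$, can approximate every smooth path that is comparable to a Maxwellian and obeys the conservation laws. In particular, such forces can drive a gas far away from equilibrium.
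\item[(2)] For all $\eps,\lambda,T>0$, the value of \eqref{cost}--\eqref{kin} equals the value for the \emph{unclosed} moment system with the cost \eqref{G}. So the cost of \cite{HZ} is exact, but no closure is selected.
\item[(3)] The unclosed problem has a measure-valued minimizer, and every minimizer has the exponential turnpike property.
\item[(4)] Suppose that $\psi*\rho_0$ is not constant. Then the Euler value is strictly larger than the kinetic one whenever the Euler problem has a smooth minimizer, and also whenever $T$ or $\lambda$ is small.
\end{itemize}

Our main approach is to use the collisions as an actuator. We gather a small mass near a hyperplane in velocity space. These particles share one component of their velocity, so they can travel together in thin slabs of high density, where they collide at a rate of order one. A weak force suffices to maintain this structure. The averaged effects of such collisions form a convex cone, and we show that it is dense among all sources that respect the collision invariants.

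Cancelling an error by the self-interaction of oscillations is the idea of convex integration \cite{DS}, and making the oscillations small by concentration goes back to \cite{BV,MS}. In control theory, the generation of new directions by a quadratic term is the method of Agrachev and Sarychev \cite{AS}. For the unforced Boltzmann equation, concentrated beams yield ill-posedness in low regularity \cite{CH}, and renormalized solutions need not be unique \cite{OAI}. Our solutions are smooth and positive, and the construction has finitely many steps. Controllability of the homogeneous Boltzmann equation, with a control that changes the collision rates directly, is studied in \cite{BBBH}. We have not found statements of type (1) or (2) in the literature.

Section \ref{S2} formulates the three control problems. Section \ref{S3} contains the construction of the small forces. The main result is Theorem \ref{main}, which is stated and proved in Section \ref{S4}. Two auxiliary lemmas are proved in Appendix \ref{App}.

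\section{Hierarchy of control problems}\label{S2}

Throughout, $D\ge2$, $\TT^D=\R^D/\mathbb Z^D$ and $\jv=(1+|v|^2)^{1/2}$. A function on $[0,T]\times\TT^D\times\R^D$ is called \emph{regular} if it is smooth and each derivative decays faster than any power of $|v|$, uniformly in $(t,x)$. The target velocity of \cite{HZ} is set to zero by a Galilean change of frame.

\subsection{Optimal control problem for the kinetic equation}\label{S21}

The moments of a density $\mu$ are
$$
U=(\rho,m,\Pi)=\int_{\R^D}(1,v,v\otimes v)\mu\,dv,\qquad \cE(t)=\int_{\TT^D}\tr\Pi\,dx .
$$
We write $m=\rho u$ and $\Pi=\rho u\otimes u+P$, with $\tr P=2\rho e$. The kernel $\psi\in C^\infty(\TT^D)$ is even and nonnegative, and $A[\mu]=\psi*m-(\psi*\rho)v$.

Fix $0<\gamma\le1$, and let $d\sigma$ be the normalized measure on the unit sphere. With $v',v_*'=\frac12(v+v_*)\pm\frac12|v-v_*|\sigma$, the collision operator is the symmetric bilinear map
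\begin{gather*}
\cC(g,h)=\cC^+(g,h)-\tfrac12\big(g\,\nu[h]+h\,\nu[g]\big),\\
\cC^+(g,h)=\iint|v-v_*|^\gamma g(v')h(v_*')\,d\sigma\,dv_*,\qquad \nu[g]=\int|v-v_*|^\gamma g(v_*)\,dv_* .
\end{gather*}
It commutes with translations in $v$ and preserves regularity. Its weak form is
\begin{equation}\label{weak}
\begin{aligned}
\int\cC(g,h)\varphi\,dv&=\iint g(v)h(v_*)K_\varphi(v,v_*)\,dv\,dv_*,\\
K_\varphi(v,v_*)&=\tfrac12|v-v_*|^\gamma\int\big(\varphi(v')+\varphi(v_*')-\varphi(v)-\varphi(v_*)\big)d\sigma .
\end{aligned}
\end{equation}
Thus $\cC(g,h)$ is orthogonal to the collision invariants $1,v,|v|^2$. For $M(v)=e^{-\kappa|v|^2}$ with $\kappa>0$ we have $M(v')M(v_*')=M(v)M(v_*)$, and
\begin{equation}\label{basic}
\|\cC(g,h)\|_{L^1_v}\le2\|\jv g\|_{L^1_v}\|\jv h\|_{L^1_v},\qquad |\cC(g,h)|\le C\jv M\quad\text{if }|g|,|h|\le M .
\end{equation}

The initial datum $\mu_0$ is a regular probability density such that
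\begin{equation}\label{data}
\mu_0\ge c\,e^{-\kappa_1|v|^2},\qquad \mu_0+|\nabla_{x,v}\mu_0|\le Ce^{-\kappa_2|v|^2}
\end{equation}
for some positive constants. This covers local Maxwellians with smooth parameters, positive density and positive temperature. A pair $(\mu,f)$ is \emph{admissible} if $\mu$ is positive and regular, $f$ is smooth, \eqref{kin} holds and $\mathcal J(\mu,f)<\infty$. We denote the infimum of $\mathcal J$ over admissible pairs by $\cV_\eps$.

\subsection{Optimal control problem for the Euler equations}\label{S22}

Let $E=e+|u|^2/2$ and $p=2\rho e/D$. The Maxwellian closure of \cite{HZ} leads to
\begin{equation}\label{euler}
\begin{aligned}
\partial_t\rho+\nabla_x\cdot(\rho u)&=0,\\
\partial_t(\rho u)+\nabla_x\cdot(\rho u\otimes u+pI)&=Q_1+\rho F_1,\\
\partial_t(\rho E)+\nabla_x\cdot(\rho Eu+pu)&=Q_2+\rho F_2,
\end{aligned}
\end{equation}
where $Q_1=\rho\,\psi*m-m\,\psi*\rho$ and $Q_2=m\cdot\psi*m-2\rho E\,\psi*\rho$ are the moments of the alignment term. (In \cite{HZ}, $Q_2$ appears in a symmetrized form with the same integral over $x$.) The data $(\rho_0,u_0,e_0)$ are those of $\mu_0$. We let $\cV_H$ be the infimum of
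$$
\int_0^T\!\!\int_{\TT^D}\rho|u|^2+2\rho e+\lambda G(F_1,F_2)\,dx\,dt
$$
over smooth controls and smooth solutions with $\rho,e>0$.

\subsection{Optimal control problem for the unclosed moment system}\label{S23}

We now leave the pressure tensor $P\ge0$ and the heat flux free. Every function of zero mean on $\TT^D$ is a divergence, so only the integral of the energy equation remains a constraint. It involves $F_2$ only through $W=\int\rho F_2\,dx$.

A \emph{state} is a triple $U=(\rho,m,\Pi)$ of measures on $\TT^D$ such that the symmetric block matrix $\left(\begin{smallmatrix}\rho&m^{\top}\\ m&\Pi\end{smallmatrix}\right)$ is positive semidefinite. Then $m=\rho u$ with $u\in L^2(\rho)$, and $P=\Pi-\rho u\otimes u\ge0$. We put $\cE=\tr\Pi(\TT^D)$ and $\Theta=\tr P(\TT^D)$. A \emph{control} is a pair $(j,W)$ of a vector measure and a number. Its cost is
\begin{equation}\label{dual}
\cG(U;j,W)=\sup_{a\in C(\TT^D;\R^D),\,b\in\R}\Big\{2\int a\cdot dj+2bW-\int|a|^2d\rho-2b\int a\cdot dm-b^2\cE\Big\}.
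\end{equation}
The last three terms add up to $-\int|a+bu|^2d\rho-b^2\Theta$. Hence $\cG$ is finite only if $j=\rho F_1$ with $F_1\in L^2(\rho)$, and then
\begin{equation}\label{primal}
\cG=\int|F_1|^2d\rho+\frac1\Theta\Big(W-\int u\cdot F_1\,d\rho\Big)^2,
\end{equation}
with $0/0=0$. For smooth positive states, the Cauchy--Schwarz inequality shows that this is the minimum of $\int G(F_1,F_2)\,dx$ under the constraint $\int\rho F_2\,dx=W$.

A \emph{trajectory} is a weakly measurable family of states and controls on $[0,T]$ with finite cost
$$
\mathcal J_U=\int_0^T\cE+\lambda\cG\,dt
$$
that solves, in the sense of distributions,
\begin{equation}\label{unclosed}
\partial_t\rho+\nabla_x\cdot m=0,\qquad \partial_tm+\nabla_x\cdot\Pi=Q_1+j,\qquad \cE'=-\cD+2W,
\end{equation}
with $(\rho,m,\cE)(0)=(\rho_0,m_0,\cE_0)$. Here
\begin{equation}\label{diss}
\begin{aligned}
\cD&=2\int\psi*\rho\;d\tr\Pi-2\int\psi*m\cdot dm\\
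&=2\int\psi*\rho\;d\tr P+\iint\psi(x-y)|u(x)-u(y)|^2d\rho(x)\,d\rho(y),
\end{aligned}
\end{equation}
so that $0\le\cD\le2\|\psi\|_\infty\cE$. We denote the infimum of $\mathcal J_U$ by $\cV_U$.

As in \cite{BB}, the dual formula \eqref{dual} gives the properties of the cost. The function $\cG$ is jointly convex, homogeneous of degree one, lower semicontinuous and nonincreasing in $U$. For fixed $U$, the function $\cG^{1/2}$ satisfies the triangle inequality. Along a trajectory,
\begin{equation}\label{jW}
|j|(\TT^D)\le\cG^{1/2},\qquad |W|\le(\cG\cE)^{1/2},\qquad \cE'\le\cE+\cG .
\end{equation}
Hence $\cE$ is continuous, and we always take the weakly continuous versions of $\rho$ and $m$. We say that trajectories \emph{converge} if $\rho$ and $m$ converge weakly, uniformly in $t$, if $\cE$ converges uniformly, and if $\Pi$ converges weakly-$*$.

A force $\alpha(x)+\beta(x)v$ with continuous coefficients corresponds to the control
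$$
U[\alpha,\beta]=\Big(\alpha\rho+\beta m,\ \int\alpha\cdot dm+\int\beta\,d\tr\Pi\Big).
$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{affine}
\cG(U;U[\alpha,\beta])^{1/2}\le\|\alpha\|_\infty\,\rho(\TT^D)^{1/2}+\|\beta\|_\infty\,\cE^{1/2}.
\end{equation}
The alignment terms $(Q_1,-\cD/2)$ equal $U[\psi*m,-\psi*\rho]$. We call their sum with $(j,W)$ the \emph{total force}. The equations \eqref{unclosed} are linear in the state and the total force.

\begin{lemma}\label{lower}
Every admissible kinetic pair and every smooth solution of \eqref{euler} with $\rho,e>0$ defines a trajectory whose cost is not larger. In particular, $\cV_U\le\cV_\eps$ and $\cV_U\le\cV_H$.
\end{lemma}
\begin{proof}
In the kinetic case take moments, with $j=\int f\mu\,dv$ and $W=\iint v\cdot f\mu\,dv\,dx$. The integrations by parts are justified because $\jv f\mu$ is integrable. The expression in \eqref{dual} equals $\iint\big(2(a+bv)\cdot f-|a+bv|^2\big)\mu$, which is at most $\iint|f|^2\mu$. In the Euler case take $P=pI$ and use \eqref{primal}.
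\end{proof}

\section{Small forces and the collision term}\label{S3}

Fix $M=e^{-\kappa|v|^2}$. Let $\cS$ be the class of regular functions with $|\Phi|+|\nabla_{t,x}\Phi|\le CM$ for some $C$. We write
$$
\cT=\partial_t+v\cdot\nabla_x,\qquad \cR(\Phi)=\cT\Phi-\frac1\eps\cC(\Phi,\Phi),\qquad \|h\|=\sup_t\iint\jv^2|h|\,dv\,dx .
$$
Fix $t_0\in(0,T/3)$. A \emph{background} is a positive $\Phi\in\cS$ such that $\Phi\ge cM$ for $t\ge t_0$, with some $c>0$.

\begin{definition}
Let $0<\delta\le1/2$. A \emph{$\delta$-correction of $\Phi$ for the source $Y$} is a smooth pair $(h,J)$, vanishing for $t\le t_0$, such that $h$ has compact support in $v$ and
\begin{gather*}
\cR(\Phi+h)+\nabla_v\cdot J=\cR(\Phi)-Y,\\
h\ge-\delta\Phi,\qquad\|h\|\le\delta,\qquad|J|\le\delta\jv(\Phi+h).
\end{gather*}
\end{definition}

Thus the source $Y$ is produced by the small force $J/(\Phi+h)$. The aim of this section is the following result.

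\begin{proposition}\label{key}
Let $\Phi$ be a background. Let $R$ be regular, vanish for $t\le3t_0$ and satisfy $|R|\le C\jv M$. Assume that $\int(1,v,|v|^2)R\,dv=0$ for all $(t,x)$. Then $\Phi$ has a $\delta$-correction for $R$, for every $\delta\in(0,1/2]$.
\end{proposition}

Dividing all densities by $\eps$, we may assume in this section that $\eps=1$. Let $\|X\|_*$ be the infimum of $\sup|J|/(\jv M)$ over smooth fields $J$ that vanish for $t\le t_0$ and satisfy $\nabla_v\cdot J=X$. Two rules follow from the definition.
\begin{itemize}
\item[(R1)] If $(h,J)$ is a $\delta$-correction of $\Phi$ for $Y$, then $\Phi+h$ is a background. Adding a $\delta'$-correction of $\Phi+h$ for $Y'$ gives a $(\delta+2\delta')$-correction of $\Phi$ for $Y+Y'$, as long as $\delta+2\delta'\le1/2$.
\item[(R2)] Replacing $Y$ by $Y+X$ increases $\delta$ by at most $3\|X\|_*/c$, where $c$ is the constant of the background $\Phi$.
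\end{itemize}

\subsection{Fluxes in velocity space}

Fix even nonnegative functions $\varrho\in C_c^\infty(\{|v|<1\})$ and $\zeta\in C_c^\infty(-1,1)$ of integral one, and put $\zeta_\vartheta(s)=\vartheta^{-1}\zeta(s/\vartheta)$. Fix also $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. We use a variant of Bogovskii's operator \cite{Bog}, acting in $v$ at each $(t,x)$:
\begin{equation}\label{bog}
\fB X(v)=-\int\varrho(z)(v-z)\int_1^\infty X\big(z+s(v-z)\big)s^{D-1}ds\,dz .
\end{equation}

\begin{lemma}\label{lemB}
Let $X$ and $X_n$ be regular, with zero integral in $v$.
\begin{itemize}
\item[(a)] $\fB X$ is smooth and $\nabla_v\cdot\fB X=X$. If $|X|\le\jv^iM$ with $i\in\{1,2\}$, then $|\fB X|\le C\jv^{i-1}M$.
\item[(b)] If $|X_n|\le K\jv M$ and $\sup_{t,x}|\int X_n\varphi\,dv|\to0$ for each $\varphi\in C_c^\infty(\R^D)$, then $\sup|\fB X_n|/(\jv M)\to0$.
\end{itemize}
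\end{lemma}

The proof is in Appendix \ref{App}. Let $\varphi_i$ run over $1,v_1,\dots,v_D,|v|^2$, and choose $b_i\in C_c^\infty(\R^D)$ with $\int b_i\varphi_l\,dv=\delta_{il}$. The truncation
$$
\cK_NX=\chi(|v|/N)X+\sum_ib_i\int\varphi_i\big(1-\chi(|v|/N)\big)X\,dv
$$
has compact support in $v$ and preserves mass, momentum and energy. By Lemma \ref{lemB}(b),
\begin{equation}\label{trunc}
\sup|\fB(X-\cK_NX)|/(\jv M)\to0\quad\text{as }N\to\infty,\qquad\text{if }|X|\le C\jv M .
\end{equation}

Next we consider functions concentrated near a hyperplane. Given a unit vector $\xi$, a number $\omega$, a thickness $\vartheta\in(0,1]$ and a nonnegative $a\in C_c^\infty(\R^D)$, we define the \emph{sheet}
$$
S(v)=a(v)\zeta_\vartheta(d),\qquad d=\xi\cdot v-\omega .
$$

\begin{lemma}\label{lemS}
With a constant independent of $\xi$, $\omega$ and $\vartheta$,
$$
\nu[S]\le C\jv,\qquad \cC^+(S,S)\le C,\qquad \cC^+(M,S)\le C\jv M|d|^{-1/2}.
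$$
\end{lemma}
\begin{proof}
The first bound is immediate. Put $z=v_*-v$. If $v'$ and $v_*'$ lie in the support of $S$, then $v$ and $v_*$ lie in a fixed ball, and
$$
|\xi\cdot(v+v_*)-2\omega|\le2\vartheta,\qquad |z|\,|\xi\cdot\sigma|\le2\vartheta .
$$
The second condition holds on a set of $\sigma$ of measure at most $C\vartheta/|z|$. The first confines $v_*$ to a slab of thickness $4\vartheta$. Since $1-\gamma<D-1$, the integral of $|z|^{\gamma-1}$ over the part of this slab in the ball is at most $C\vartheta$. This gives the second bound.

For the third, $S\le CM\zeta_\vartheta(d)$ implies
$$
\cC^+(M,S)\le CM(v)\iint|z|^\gamma M(v+z)\,\zeta_\vartheta\big(d+\tfrac12z_1-\tfrac12|z|\,\xi\cdot\sigma\big)\,d\sigma\,dz ,
$$
where $z=z_1\xi+z_\perp$. The law of $\xi\cdot\sigma$ has a density bounded by $C(1-s^2)^{-1/2}$. Hence the integral over $\sigma$ is at most
$$
C\int\zeta_\vartheta(y)\,\big|\tfrac14|z_\perp|^2-(d-y)^2-(d-y)z_1\big|^{-1/2}dy .
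$$
We use $|z|^\gamma M(v+z)\le C\jv M(v+z)^{1/2}$ and integrate first in $z_1$, then in $z_\perp$. The result is at most $C\jv\int\zeta_\vartheta(y)|d-y|^{-1/2}dy\le C\jv|d|^{-1/2}$.
\end{proof}

For $0<r\le1$, the following operator moves mass away from the hyperplane along the lines parallel to $\xi$:
$$
\cP_rX(v)=\big(1-\chi(d/r)\big)X(v)+\zeta_r(d-3r)\int\chi(s/r)X\big(v+(s-d)\xi\big)\,ds .
$$

\begin{lemma}\label{lemP}
Let $X$ be regular, and put $I(v)=\int_{-2r}^{2r}|X(v+(s-d)\xi)|\,ds$.
\begin{itemize}
\item[(a)] $\cP_rX$ vanishes for $|d|\le r$, and $\|\cP_rX\|_{L^1_v}\le\|X\|_{L^1_v}$. Moreover, $X-\cP_rX=\nabla_v\cdot J$ with $J$ smooth, and
$$
|J|\le2I\,\one_{|d|\le4r},\qquad|\cP_rX|\le|X|\one_{|d|>r}+Cr^{-1}I\,\one_{|d|\le4r}.
$$
\item[(b)] Suppose that $\vartheta\le r$ and
\begin{equation}\label{class}
|X|\le K\jv M\big(1+|d|^{-1/2}\big)+K'\one_{|v|\le L}\,\zeta_\vartheta(d).
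\end{equation}
Then $|\cP_rX|\le C_r(K+K')\jv M$ and
$$
|J|\le CKr^{1/2}\jv M+2K'\one_{|v|\le L+6,\ |d|\le4r},
$$
with constants that may depend on $\omega$ and $L$, but not on $\vartheta$.
\item[(c)] Let $X_n$ be regular, vanish for $t\le t_0$ and have zero integral in $v$. Suppose that $X_n$ satisfies \eqref{class} with fixed $K,L$ and with $K'_n,\vartheta_n\to0$, and that $\sup_{t,x}\|X_n\|_{L^1_v}\to0$. Then $\|X_n\|_*\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
The difference $X-\cP_rX$ is supported in $|d|\le4r$ and has zero integral on each line parallel to $\xi$. So $J=\xi\int_{-\infty}^0(X-\cP_rX)(v+s\xi)\,ds$ gives (a). Inside the slab $|d|\le4$, the weight $\jv M$ varies by a bounded factor along these lines. This gives (b). For (c), fix $r$. By (b), $\limsup\|X_n-\cP_rX_n\|_*\le CKr^{1/2}$, and by Lemma \ref{lemB}(b), $\|\cP_rX_n\|_*\to0$. Now let $r\to0$.
\end{proof}

\subsection{The source produced by one sheet}

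We call $\xi$ \emph{rational} if $\xi=k/|k|$ with $k\in\mathbb Z^D\setminus\{0\}$. The next lemma is the heart of the construction.

\begin{lemma}\label{onesheet}
Let $\Phi$ be a background, and let $\phi(t,x)\ge0$ be smooth and vanish for $t\le2t_0$. Fix $a$, $\omega$ and a rational $\xi$. For every $\delta\in(0,1/2]$ there are arbitrarily small $\vartheta$ such that $\Phi$ has a $\delta$-correction for $\phi^2\cC(S,S)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the ansatz.} Let $g\ge0$ be smooth and $1$-periodic, with $\int_0^1g^2=1$ and with a small mean $\bar g=\int_0^1g$. For a large integer $n$ put
$$
\vartheta=1/n,\qquad\theta=n\big(k\cdot x-|k|\omega t\big),\qquad\text{so that}\quad\cT\theta=n|k|d .
$$
The function $\widetilde S=\varrho*S$ has the same mass and momentum as $S$. It is bounded and compactly supported, uniformly in $n$. We set
$$
\Phi_1=\Phi-\bar g\phi\widetilde S,\qquad B=\phi\,g(\theta)S,\qquad \Phi+h=\Phi_1+B+\hat h,
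$$
where $\hat h$ is chosen below. Expanding the quadratic term gives
\begin{equation}\label{expand}
\begin{aligned}
\cR(\Phi+h)={}&\cR(\Phi)-\phi^2\cC(S,S)+\bar gX_0+\sum_{i=1}^3g_i(\theta)X_i\\
&+\cT\hat h-\cC(2\Phi_1+2B+\hat h,\hat h).
\end{aligned}
\end{equation}
Here the functions $g_1=g-\bar g$, $g_2=g^2-1$ and $g_3=g'$ have mean zero, and
\begin{gather*}
X_1=(\cT\phi)S-2\phi\,\cC(\Phi_1,S),\qquad X_2=-\phi^2\cC(S,S),\qquad X_3=n|k|d\,\phi S,\\
X_0=X_1-(\cT\phi)\widetilde S+\phi\,\cC(\Phi+\Phi_1,\widetilde S).
\end{gather*}
Note that $n|d|\le1$ on the support of $S$. By Lemma \ref{lemS} and \eqref{basic}, the functions $X_0,\dots,X_3$ satisfy \eqref{class} with $K,K',L$ independent of $n$ and $g$. The same holds for $\nabla_{t,x}X_i$ with $i=1,2,3$.

Since $S$ and $\widetilde S$ have the same mass and momentum, $\int X_0\,dv=0$. Lemma \ref{lemP}(b) with $r=1$ and Lemma \ref{lemB}(a) give $\|X_0\|_*\le C$. Also $\|B\|\le C\bar g$, because $\int g(\theta)\,dx=\bar g$. We can therefore fix $g$ such that, for all $n$,
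\begin{equation}\label{gsmall}
\bar g\|X_0\|_*\le\frac{c\delta}{8},\qquad \bar g\phi\widetilde S\le\frac\delta2\Phi,\qquad\|B\|+\|\bar g\phi\widetilde S\|\le\frac\delta2 .
\end{equation}
From now on, constants may depend on $g$ and $\delta$.

\emph{Step 2: the oscillating terms.} Let $r$ be small and $n\ge1/r$. For $i=1,2,3$ put
$$
\widetilde X_i=\chi(|v|/N)\cP_rX_i+\varrho\big(v-(\omega+3)\xi\big)\int\big(1-\chi(|v|/N)\big)\cP_rX_i\,dv .
$$
By Lemmas \ref{lemP}(b) and \ref{lemB}(b), there is $N=N(r)$, independent of $n$, with $\|\cP_rX_i-\widetilde X_i\|_*<r$. The factors $g_i(\theta)$ do not depend on $v$. Therefore
\begin{equation}\label{Jprime}
\begin{gathered}
\sum_{i=1}^3g_i(\theta)(X_i-\widetilde X_i)=\nabla_v\cdot J',\\
|J'|\le Cr^{1/2}\jv M+C_1\one_{t\ge2t_0,\ |v|\le L+6,\ |d|\le4r},
\end{gathered}
\end{equation}
where $J'$ is smooth and vanishes for $t\le t_0$, and $C,C_1$ are independent of $r$ and $n$.

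The functions $\widetilde X_i$ vanish for $|d|\le r$. Their supports in $v$, and their bounds together with those of $\nabla_{t,x}\widetilde X_i$, depend on $r$ but not on $n$. Let
$$
w(t,x,v)=-\sum_{i=1}^3\int_0^tg_i\big(\theta(t,x)-n|k|d\,(t-s)\big)\,\widetilde X_i\big(s,x-(t-s)v,v\big)\,ds ,
$$
so that $\cT w=-\sum g_i(\theta)\widetilde X_i$. Each $g_i$ has a periodic primitive, so an integration by parts in $s$ gives $|w|\le C_r/n$. We take $n\ge n(r)$ so large that $|w|\le rM$.

\emph{Step 3: a reservoir that carries the flux.} The last term in \eqref{Jprime} is not small, but it lives on a thin set. We raise the density there. Choose a smooth $\chi_0(t)\in[0,1]$ that vanishes for $t\le t_0$ and equals $1$ for $t\ge2t_0$. With $\Lambda=2C_1/\delta$, set
$$
H_r(v)=\chi\Big(\frac d{4r}\Big)\chi\Big(\frac{|v|}{L+6}\Big),\qquad H=\Lambda\chi_0\Big(H_r-\varrho\int H_r\,dv\Big),\qquad\hat h=H+w .
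$$
Since $\int H_r\,dv\le Cr$, we have
$$
|\hat h|\le CM,\qquad\sup_{t,x}\int\jv^2|\hat h|\,dv\le Cr,\qquad\hat h\ge\Lambda\chi_0H_r-CrM .
$$
Also $\hat h=0$ for $t\le t_0$. For small $r$, \eqref{gsmall} then gives
\begin{equation}\label{hlow}
\|h\|\le\delta,\qquad\Phi+h\ge(1-\delta)\Phi+\Lambda\chi_0H_r .
\end{equation}
The identity \eqref{expand} becomes
$$
\cR(\Phi+h)=\cR(\Phi)-\phi^2\cC(S,S)+\bar gX_0+\nabla_v\cdot J'+Z,\qquad Z=\cT H-\cC(2\Phi_1+2B+\hat h,\hat h).
$$
Since $H$ does not depend on $x$, the function $Z$ has zero integral in $v$. By \eqref{basic}, $\|Z\|_{L^1_v}\le Cr$. By Lemma \ref{lemS}, $Z$ satisfies \eqref{class} with $K$ fixed and $K'\le Cr$; indeed, the only term containing $\zeta_\vartheta$ is $B\,\nu[\hat h]$. Lemma \ref{lemP}(c) shows that $\|Z\|_*\to0$ as $r\to0$, for any choice of $n\ge n(r)$.

For small $r$ we have thus written $\bar gX_0+\nabla_v\cdot J'+Z=-\nabla_v\cdot J$, where $J=0$ for $t\le t_0$ and
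$$
|J|\le\tfrac12c\delta\jv M+C_1\chi_0H_r .
$$
By \eqref{hlow}, $|J|\le\delta\jv(\Phi+h)$.
\end{proof}

\subsection{Superposition of sheets}

Averaging $\cC(S,S)$ over the offset $\omega$ leads to the function
$$
\cC_\xi(a)(v)=\int_{\xi^\perp}\!\int|z|^\gamma\Big[a\Big(v-\frac{z+|z|\sigma}2\Big)a\Big(v+\frac{z-|z|\sigma}2\Big)-a(v)a(v+z)\Big]d\sigma\,dz .
$$
It belongs to $C_c^\infty(\R^D)$, and a change of variables gives
\begin{equation}\label{weakxi}
\int\cC_\xi(a)\varphi\,dv=\int_{\R^D}\int_{\xi^\perp}a(v)a(v+z)K_\varphi(v,v+z)\,dz\,dv .
\end{equation}

\begin{lemma}\label{average}
Let $\phi$ be as in Lemma \ref{onesheet}. For $\eta>0$ and $l\in\mathbb Z$, let $S_l=\sqrt\eta\,a\,\zeta_{\vartheta_l}(\xi\cdot v-l\eta)$. As $\eta\to0$,
$$
\Big\|\phi^2\Big(\sum_l\cC(S_l,S_l)-\cC_\xi(a)\Big)\Big\|_*\to0,
$$
uniformly in the choice of $\vartheta_l\in(0,\eta]$.
\end{lemma}
\begin{proof}
Only $O(1/\eta)$ terms are nonzero, and they are supported in a fixed ball. With $d_l=\xi\cdot v-l\eta$, Lemma \ref{lemS} gives $|\cC(S_l,S_l)|\le C\eta(1+\zeta_{\vartheta_l}(d_l))$. We apply Lemma \ref{lemP}(a) to each term, with $r=\eta$; then $I\le C\eta$. The slabs $|d_l|\le4\eta$ have bounded overlap, so
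$$
\sum_l\cC(S_l,S_l)=\nabla_v\cdot J_\eta+Y_\eta,\qquad|J_\eta|\le C\eta,\qquad|Y_\eta|\le C,
$$
with supports in a fixed ball. The measures $\eta\sum_l\zeta_{\vartheta_l}(s-l\eta)\zeta_{\vartheta_l}(s_*-l\eta)\,ds\,ds_*$ converge weakly to the measure $ds$ on the diagonal $s=s_*$. By \eqref{weak} and \eqref{weakxi}, $Y_\eta\to\cC_\xi(a)$ in distributions. Lemma \ref{lemB}(b) applies to $Y_\eta-\cC_\xi(a)$.
\end{proof}

\begin{lemma}\label{cone}
Let $Y\in C_c(\R^D)$ be orthogonal to $1,v,|v|^2$. Then $Y$ is a limit, in the norm $\sup|\cdot|/M$, of finite sums of functions $\cC_\xi(a)$ with $\xi$ rational and $0\le a\in C_c^\infty(\R^D)$.
\end{lemma}
\begin{proof}
These sums form a convex cone in $C_c(\R^D)$. If $Y$ is not in its closure, the Hahn--Banach theorem gives a Radon measure $\pi$ with $\int Y\,d\pi<0$ and $\int\cC_\xi(a)\,d\pi\ge0$ for all such $\xi$ and $a$. The cone is invariant under translations. Hence a mollification of $\pi$ is a smooth function $\varphi$ with the same two properties. By continuity, \eqref{weakxi} is then nonnegative for every unit vector $\xi$.

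Fix $v_1\ne v_2$. Since $D\ge2$, we can choose $\xi\perp v_1-v_2$. Take
$$
a(v)=\varrho\big((v-v_1)/s\big)+\varrho\big((v-v_2)/s\big),
$$
divide \eqref{weakxi} by $s^{2D-1}$ and let $s\to0$. As $K_\varphi$ is continuous and vanishes on the diagonal, we obtain $K_\varphi(v_1,v_2)\ge0$.

This says that, for every $v$, the function $y\mapsto\varphi(v+y)+\varphi(v-y)$ nowhere exceeds its mean over the sphere of radius $|y|$. It is therefore constant on spheres. Letting $y\to0$, we see that $\nabla^2\varphi(v)$ is a multiple of the identity for every $v$. For $D\ge2$ this multiple must be constant, so $\varphi$ is a combination of $1,v,|v|^2$. This contradicts $\int Y\varphi\,dv<0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
By \eqref{trunc} and (R2), we may assume that $R$ has compact support in $v$. Take a fine smooth partition of unity $\sum\phi_i^2=1$ on $[0,T]\times\TT^D$, with $\phi_i\ge0$, and points $(t_i,x_i)$ in the supports. Then $\sum\phi_i^2R(t_i,x_i,\cdot)$ is uniformly close to $R$. In each nonzero term, $\phi_i$ vanishes for $t\le2t_0$.

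We approximate each $R(t_i,x_i,\cdot)$ by Lemma \ref{cone}. By Lemma \ref{lemB}(a), the errors made so far are small in $\|\cdot\|_*$. We then apply Lemma \ref{average}. After relabelling, we obtain finitely many sheets $S_l$ with rational normals and amplitudes $\phi_l$ such that
$$
\Big\|R-\sum_l\phi_l^2\,\cC(S_l,S_l)\Big\|_*\le\frac{c\delta}6
$$
for all sufficiently small thicknesses.

Now apply Lemma \ref{onesheet} to these sheets one after the other, each time with the corrected density as the new background. Choosing the accuracies small enough, (R1) gives a $(\delta/2)$-correction of $\Phi$ for $\sum\phi_l^2\cC(S_l,S_l)$. Rule (R2) completes the proof.
\end{proof}

\section{Optimal values and exponential turnpike property}\label{S4}

We can now state the main result.

\begin{theorem}\label{main}
Let $D\ge2$, $0<\gamma\le1$ and $\eps,\lambda,T>0$. In (2)--(4), let $\psi\in C^\infty(\TT^D)$ be even and nonnegative, and let $\mu_0$ be a regular probability density satisfying \eqref{data}.
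\begin{itemize}
\item[(1)] Boltzmann equation with small forces: for $\Phi\in\cS$ with $\Phi\ge cM$ on $[0,T]\times\TT^D\times\R^D$, $c>0$, the following are equivalent.
\begin{itemize}
\item[(i)] The moments of $\Phi$ satisfy $\partial_t\rho+\nabla_x\cdot m=0$, $\partial_tm+\nabla_x\cdot\Pi=0$ and $\cE'=0$.
\item[(ii)] For every $\delta>0$ there are a positive $\mu\in\cS$ and a smooth $f$ such that
\begin{gather*}
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot(f\mu)=\frac1\eps\cC(\mu,\mu),\qquad\mu|_{t=0}=\Phi|_{t=0},\\
|f|\le\delta\jv,\qquad\sup_t\iint\jv^2|\mu-\Phi|\,dv\,dx\le\delta .
\end{gather*}
\end{itemize}
\item[(2)] Kinetic problem: $\cV_\eps=\cV_U$. For any sequence $\eps_n>0$, the minimizers of the unclosed problem are exactly the subsequential limits of the moments of admissible pairs, with Knudsen numbers $\eps_n$, whose costs tend to $\cV_U$.
\item[(3)] Unclosed problem: a minimizer exists. There are $C,\alpha>0$, depending only on $\lambda$ and $\|\psi\|_\infty$, such that every minimizer satisfies
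$$
\cE(t)\le Ce^{-\alpha t}\cE_0,\qquad0\le t\le T .
$$
\item[(4a)] Euler problem: suppose that $\psi*\rho_0$ is not constant. Then every smooth solution of \eqref{euler} with $\rho,e>0$ has a cost strictly larger than $\cV_\eps$. In particular, $\cV_H>\cV_\eps$ if $\cV_H$ is attained. Moreover, $\cV_\eps$ is not attained by an admissible pair.
\item[(4b)] Let $\ell_0=\sqrt\lambda\tanh(T/\sqrt\lambda)$. With $\psi$ and $\mu_0$ fixed,
$$
\liminf_{\ell_0\to0}\frac{\cV_H-\cV_\eps}{\ell_0^2}\ge\int_{\TT^D}\big(\max(\psi*\rho_0)-\psi*\rho_0\big)\,2\rho_0e_0\,dx .
$$
Hence, if $\psi*\rho_0$ is not constant, $\cV_H>\cV_\eps$ for all $\eps>0$ as soon as $T$ or $\lambda$ is small enough.
\end{itemize}
\end{theorem}

\begin{remark}
Let $\Phi_T(v)$ be a smooth compactly supported perturbation of $M$ that is positive and has the same mass, momentum and energy. Part (1) applies to $\Phi=(1-t/T)M+(t/T)\Phi_T$. So arbitrarily small forces take the gas from equilibrium to any neighbourhood of $\Phi_T$, like Maxwell's demon. This is compatible with the entropy balance, in which the force appears through $\nabla_v\cdot f$; this derivative is not small.
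\end{remark}

The following subsections prove parts (1), (3), (2) and (4), in this order.

\subsection{Proof of the theorem for the Boltzmann equation}

To see that (ii) implies (i), test the equation with $\varphi(t,x)$, $v\varphi(t,x)$ and $|v|^2\varphi(t)$, and let $\delta\to0$.

Assume (i), and let $R=\cR(\Phi)$. Then $|R|\le C\jv M$, $\int(1,v)R\,dv=0$ and $\iint|v|^2R\,dv\,dx=0$. To apply Proposition \ref{key}, we remove the residual near $t=0$ and restore the local conservation of energy.

First, let $R_1=\cK_NR$ with $N$ large. Choose $\chi_1\in C_c^\infty(\R)$ with $\chi_1(t)=t$ for $|t|\le1$, and put $\Phi_1=\Phi-s\chi_1(t/s)R_1$. Then $\Phi_1=\Phi$ at $t=0$, and
$$
\cR(\Phi_1)=R_2+(R-R_1)+s\chi_1(t/s)\big(\eps^{-1}\cC(\Phi+\Phi_1,R_1)-\cT R_1\big),
$$
where $R_2=(1-\chi_1'(t/s))R_1$ vanishes for $t\le s$. The last term is $O(s)\jv M$, and it has zero integral in $v$ because $\int(1,v)R_1\,dv=0$. We choose $N$ large and then $s$ small. By \eqref{trunc} and Lemma \ref{lemB}(a),
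$$
\cR(\Phi_1)=R_2+\nabla_v\cdot J_1,\qquad|J_1|\le\tfrac18c\delta\jv M,
$$
and moreover $\Phi_1\ge\frac34cM$ and $\|\Phi_1-\Phi\|\le\delta/4$.

Second, $\int|v|^2R_2\,dv$ has zero mean in $x$. It equals $-\nabla_x\cdot q$ for a smooth $q$ that vanishes for $t\le s$. Choose smooth $q_i^\pm(t,x)\ge0$, vanishing for $t\le s/2$, with $q_i^+-q_i^-=q_i$. Let $\mathbf e_i$ be the standard basis of $\R^D$. For large $L$, the moments of
$$
L^{-3}\sum_{i,\pm}q_i^\pm\,\varrho(v\mp L\mathbf e_i)
$$
against $(1,v,v\otimes v,v|v|^2)$ are $(0,0,0,q)+O(1/L)$. We remove the errors by adding an $O(1/L)$ combination of fixed functions in $C_c^\infty(\R^D)$ dual to these polynomials, and call the result $h_1$. For large $L$, the function $\Phi_2=\Phi_1+h_1\in\cS$ satisfies $\Phi_2\ge cM/2$ and $\|h_1\|\le\delta/4$.

The function $R_3=R_2+\cR(\Phi_2)-\cR(\Phi_1)$ vanishes for $t\le s/2$ and is $O(\jv M)$. It is orthogonal to $1,v,|v|^2$, because $\int(1,v,|v|^2)\cT h_1\,dv=(0,0,\nabla_x\cdot q)$. We may assume that $\delta\le1$ and $s<T$. Proposition \ref{key} with $t_0=s/6$ gives a $(\delta/2)$-correction $(h,J)$ of $\Phi_2$ for $R_3$. The density $\mu=\Phi_2+h$ satisfies $\mu\ge cM/4$ and
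$$
\cR(\mu)+\nabla_v\cdot J=\cR(\Phi_2)-R_3=\nabla_v\cdot J_1 .
$$
So (ii) holds with $f=(J-J_1)/\mu$. \qed

\subsection{Proof of the theorem for the unclosed problem}\label{S42}

We begin with the cheap control property, following the strategy of \cite{GHS,HZ}. Let $(\rho,m,\cE)(t_1)$ be the values of a trajectory, or the initial data. By lower semicontinuity, $\int|u|^2d\rho\le\cE$ at time $t_1$. So these values are the moments of a probability measure on $\TT^D\times\R^D$, which we may take Gaussian in $v$. Transport it by $\dot x=v$, $\dot v=-v$. Its moments solve \eqref{unclosed} on $[t_1,T]$, with the control $U[-\psi*m,\psi*\rho-1]$ and the energy $e^{-2(t-t_1)}\cE(t_1)$. By \eqref{affine}, their cost is at most
\begin{equation}\label{cheap}
C_0\,\cE(t_1),\qquad C_0=\tfrac12\big(1+\lambda(1+2\|\psi\|_\infty)^2\big).
\end{equation}
In particular, $\cV_U<\infty$.

Consider next a sequence of trajectories with bounded costs. By \eqref{jW}, $\cE$ is bounded in $L^\infty(0,T)$, while $|j|(\TT^D)$ and $W$ are bounded in $L^2(0,T)$. By \eqref{unclosed}, $\rho$ and $m$ are weakly equicontinuous in time, and $\cE$ is equicontinuous. So a subsequence converges in the sense of Section \ref{S23}, and the controls converge weakly. The functions $\psi*\rho$ and $\psi*m$ converge uniformly, so the limit solves \eqref{unclosed}. By \eqref{dual}, $\int_0^T\cG\,dt$ is a supremum of continuous linear functionals, obtained from pairs $(a,b)$ that are step functions of time. Hence the cost is lower semicontinuous, and a minimizer exists.

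For a minimizer, let $\Omega(t)=\int_t^T\cE+\lambda\cG\,ds$. Optimality and \eqref{cheap} give $\Omega\le C_0\cE\le-C_0\Omega'$, and so $\Omega(t)\le C_0e^{-t/C_0}\cE_0$. By \eqref{jW},
$$
\cE(t)\le\cE(s)+(1+\lambda^{-1})\Omega(s),\qquad s\le t .
$$
For $t\le1$ we take $s=0$. For $t\ge1$ we average over $s\in[t-1,t]$ and get $\cE(t)\le(2+\lambda^{-1})\Omega(t-1)$. This proves (3), with $\alpha=1/C_0$. \qed

\subsection{Proof of the theorem for the kinetic problem}

In view of Lemma \ref{lower} and the compactness just proved, it suffices to show the following: for fixed $\eps$, every trajectory is a limit of moments of admissible pairs whose costs have upper limit at most $\mathcal J_U$.

Choose $\kappa<\kappa_2$ in the definition of $M$, and let $\Phi^0(t,x,v)=\mu_0(x-tv,v)$. Its moments $U^0$ are smooth and positive definite on $[-1,T]\times\TT^D$, and their total force is zero.

\begin{lemma}\label{smooth}
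Every trajectory is a limit of smooth, positive definite trajectories with smooth controls, each equal to $U^0$ near $t=0$, whose costs have upper limit at most $\mathcal J_U$.
\end{lemma}
\begin{proof}
Extend $U$ by $U^0$ to $t\in[-1,0)$, with the control that cancels the alignment. The equations hold across $t=0$. Let the superscript $s$ denote convolution with a smooth probability density supported in $\{s/2<t<s,\ |x|<s\}$. For $\tau\in(0,1)$ put
$$
\widehat U=(1-\tau)U^s+U^1,\qquad U^1=U^0-(1-\tau)(U^0)^s .
$$
For small $s$, the state $U^1$ is positive definite, with mass $\tau$ and energy $\tau\cE_0$. So $\widehat U$ is smooth and positive definite, and it equals $U^0$ for $t\le s/2$. Its total force is $1-\tau$ times the mollified total force of $U$.

Write $(\alpha,\beta)=(\psi*m,-\psi*\rho)$, and define $(\hat\alpha,\hat\beta)$ in the same way from $\widehat U$. The control of $\widehat U$ is
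$$
(1-\tau)(j,W)^s+(1-\tau)\big\{(U[\alpha,\beta])^s-U^s[\hat\alpha,\hat\beta]\big\}-U^1[\hat\alpha,\hat\beta].
$$
We estimate $\cG(\widehat U;\cdot)$ on the three terms, using that $\cG$ is convex, homogeneous and nonincreasing in the state.

The first term contributes at most $\int_{-s}^T\cG(U;j,W)\,dt$ after integration in time. The functions $\alpha,\beta$ are uniformly continuous, and $\hat\alpha,\hat\beta$ differ from them by $O(\tau)+o(1)$ as $s\to0$. The second term is therefore an average of controls $U'[\alpha',\beta']$, where $U'$ is a translate of $U$ and the coefficients are $O(\tau)+o(1)$. By \eqref{affine} it contributes $O(\tau^2)+o(1)$. By \eqref{affine} for the state $U^1$, the third term contributes $O(\tau)$. We conclude by the triangle inequality for $\cG^{1/2}$, letting $s\to0$ and then $\tau\to0$.
\end{proof}

\begin{lemma}\label{lift}
Let $U(t,x)$ be smooth and positive definite, and let $q(t,x)\in\R^D$ be smooth. There are $c>0$ and a smooth $\Phi'\ge0$, compactly supported in $v$, such that $\widehat\Phi=cM+\Phi'$ satisfies $\int(1,v,v\otimes v,v|v|^2)\widehat\Phi\,dv=(U,q)$.
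\end{lemma}

The proof is in Appendix \ref{App}. We may now assume that the trajectory is as in Lemma \ref{smooth}.

\emph{Step 1: a density that obeys the balance laws.} Put
$$
F_1=j/\rho,\qquad b(t)=\frac1\Theta\Big(W-\int\rho u\cdot F_1\,dx\Big),\qquad f_*=F_1+b(v-u).
$$
For every density $\Phi$ with moments $U$, we have $\int f_*\Phi\,dv=j$, $\iint v\cdot f_*\Phi=W$ and $\iint|f_*|^2\Phi=\cG$. The right-hand side of
\begin{equation}\label{localE}
\partial_t\tr\Pi+\nabla_x\cdot q=2\int v\cdot(A[\Phi]+f_*)\Phi\,dv
\end{equation}
depends only on the trajectory. By the last equation of \eqref{unclosed}, \eqref{localE} has a smooth solution $q$. Let $\widehat\Phi$ be given by Lemma \ref{lift}.

To match the initial datum, take a smooth nonincreasing $\chi_2$ on $[0,\infty)$ with $\chi_2(0)=1$, $\chi_2'(0)<0$ and $\chi_2=0$ on $[1,\infty)$. For small $s$, the function
$$
\Phi=\chi_2(t/s)\Phi^0+\big(1-\chi_2(t/s)\big)\widehat\Phi
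$$
belongs to $\cS$, equals $\mu_0$ at $t=0$ and has the moments $U$. Its third moment is $q+\chi_2(t/s)(q^0-q)$, where $q^0=\int v|v|^2\Phi^0dv$. We restore \eqref{localE} by replacing $f_*$ with
$$
f_s=f_*+\frac{\chi_2(t/s)\,\nabla_x\cdot(q^0-q)}{2\tr P}\,(v-u).
$$
This leaves the momentum balance unchanged, and $\mathcal J(\Phi,f_s)=\mathcal J_U+O(s)$. Fix $s$. The residual
$$
R=\cR(\Phi)+\nabla_v\cdot\big((A[\Phi]+f_s)\Phi\big)
$$
is regular, orthogonal to $1,v,|v|^2$, and bounded by $C\jv^2M$.

\emph{Step 2: truncation of the residual.} Let $R_N=(1-\chi(Nt))\cK_NR$ and $J_N=\fB(R-R_N)$. By Lemma \ref{lemB}(a), $|J_N|\le C\jv M$ uniformly in $N$. By dominated convergence in \eqref{bog}, $J_N\to0$ pointwise for $t>0$. Moreover, $\Phi\ge c(e^{-\kappa_1|v|^2}+tM)$, so that
$$
\int_0^T\!\!\iint\frac{\jv^2M^2}\Phi\le C\int\jv^2M\log\big(1+TMe^{\kappa_1|v|^2}\big)dv<\infty .
$$
Hence $\int_0^T\!\iint|J_N|^2/\Phi\to0$ as $N\to\infty$.

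\emph{Step 3: the admissible pair.} Proposition \ref{key}, with $t_0=1/(3N)$, gives a $\delta$-correction $(h,J)$ of $\Phi$ for $R_N$. Set
$$
\mu=\Phi+h,\qquad f=\frac{(A[\Phi]+f_s)\Phi+J-J_N}\mu-A[\mu].
$$
Then $\mu$ is positive and regular, $f$ is smooth, and \eqref{kin} holds. We have
$$
f-f_s=-(A[\Phi]+f_s)\frac h\mu+\frac{J-J_N}\mu+A[\Phi]-A[\mu].
$$
Here $|A[\Phi]+f_s|\le C\jv$ and $|A[\Phi]-A[\mu]|\le C\delta\jv$. Since $\mu\ge\Phi/2$, we also have $|h|\le\mu$. Therefore
$$
\int_0^T\!\!\iint|f-f_s|^2\mu\le C\delta+C\int_0^T\!\!\iint\frac{|J_N|^2}\Phi ,
$$
with $C$ independent of $N$ and $\delta$. As $\|h\|\le\delta$, the moments of $\mu$ tend to $U$ and $\mathcal J(\mu,f)\to\mathcal J(\Phi,f_s)$ when $\delta\to0$ and $N\to\infty$. Finally we let $s\to0$. This proves (2). \qed

\subsection{Proof of the theorem for the Euler equations}

The reason for the gap is that the unclosed system can place its heat where the alignment rate $\psi*\rho$ is large.

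\begin{lemma}\label{degenerate}
If $\psi*\rho_0$ is not constant, no minimizer of the unclosed problem satisfies $P\ge cI\,dx$, with $c>0$, on a time interval $(0,t_1)$.
\end{lemma}
\begin{proof}
Suppose that one does. Put $\bar\psi=\int\psi\,dx$ and $\Delta(t)=\int(\psi*\rho-\bar\psi)^2dx$. By continuity we may assume that $\Delta>0$ on $(0,t_1)$. Define $b\in L^2(0,t_1)$ by $b\Theta=W-\int u\cdot F_1\,d\rho$, and let $\eta\in C_c^\infty(0,t_1)$. We make two variations that keep $\rho$, $m$ and $j$ fixed.

Let $\varphi(t,\cdot)$ solve $\Delta_x\varphi=\psi*\rho-\bar\psi$. The bounded matrix field $N=(\Delta_x\varphi\,I-\nabla_x^2\varphi)/(D-1)$ is divergence free, and $\tr N=\psi*\rho-\bar\psi$ has mean zero. For small $|s|$, replacing $(P,W)$ by $(P+s\eta N,\ W+s\eta\Delta)$ gives a trajectory with the same $\cE$ and $\Theta$. By \eqref{primal}, the derivative of the cost at $s=0$ is $2\lambda\int b\eta\Delta\,dt$. It must vanish for all $\eta$, so $b=0$ almost everywhere on $(0,t_1)$.

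Now replace $(P,W)$ by $\big(P+s\eta I/D,\ W+s(\eta'/2+\bar\psi\eta)\big)$. This is again a trajectory, with energy $\cE+s\eta$. Since $b=0$, the derivative of the cost is $\int\eta\,dt$. This need not vanish, which contradicts optimality.
\end{proof}

For an admissible kinetic pair, and for a smooth Euler flow, $P$ is continuous and positive definite. So (4a) follows from part (2) and Lemmas \ref{lower} and \ref{degenerate}.

For (4b) we complete the square. Put
$$
\ell(t)=\sqrt\lambda\tanh\frac{T-t}{\sqrt\lambda},\qquad\beta=\frac\ell\lambda,\qquad r(t)=\exp\Big(-\int_0^t\beta\,ds\Big)=\frac{\cosh((T-t)/\sqrt\lambda)}{\cosh(T/\sqrt\lambda)} .
$$
Since $\ell'=-1+\lambda\beta^2$, differentiating $\ell\cE$ gives
\begin{equation}\label{square}
\int_t^T\cE+\lambda\cG\,ds=\ell(t)\cE(t)+\lambda\int_t^Ty^2ds-\int_t^T\ell\,\cD\,ds,\qquad y^2=\cG+2\beta W+\beta^2\cE\ge0 .
\end{equation}
The weight $\ell r^2$ is decreasing, and
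$$
\int_t^T\ell r^2ds=\frac{\ell_0^2}2\,\frac{\sinh^2((T-t)/\sqrt\lambda)}{\sinh^2(T/\sqrt\lambda)}\le\frac{\ell_0^2}2e^{-2t/\sqrt\lambda}.
$$
As $\min\{T,\sqrt\lambda\}\le2\ell_0$, it follows that $\int_0^Tt\,\ell r^2dt\le\ell_0^3$.

\emph{Upper bound for $\cV_U$.} Let $\tilde e\ge0$ be smooth with $\int\rho_0\tilde e\,dx=\int\rho_0e_0\,dx$. Take a compactly supported measure on phase space with density $\rho_0$, velocity $u_0$ and internal energy $\tilde e$. Let $\widetilde\cD$ be its dissipation \eqref{diss}. Transport it by $\dot x=v$, $\dot v=A[\mu]-\beta v$. This is an ordinary differential equation in the space of bounded functions on the initial support. Since $\psi\ge0$, the supremum of $|v|/r$ does not increase, so the solution is global.

Its moments form a trajectory with control $U[0,-\beta]$, and hence $y=0$. The variables $(x,v/r)$ have time derivatives bounded independently of $\lambda$ and $T$, so $|\cD/r^2-\widetilde\cD|\le Ct$. By \eqref{square},
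\begin{equation}\label{upper}
\cV_U\le\ell_0\cE_0-\tfrac12\ell_0^2\,\widetilde\cD+C\ell_0^3 .
\end{equation}

\emph{Lower bound for $\cV_H$.} Let $\cD_0$ be the dissipation of $\mu_0$. We claim that
\begin{equation}\label{lowerH}
\cV_H\ge\ell_0\cE_0-\tfrac12\ell_0^2\,\cD_0-o(\ell_0^2).
\end{equation}
Since $\cD_0\ge0$, it suffices to consider a sequence of smooth Euler flows with $\ell_0\to0$ and costs at most $\ell_0\cE_0$. Identity \eqref{square} holds with $\int G\,dx$ in place of $\cG$, and then
$$
y^2=\int\rho|F_1+\beta u|^2+2\rho e(b+\beta)^2dx,\qquad b=\frac{F_2-u\cdot F_1}{2e}.
$$
Using $\cD\le C\cE$ and $\int_0^T\cE\,dt\le\ell_0\cE_0$, we get $\lambda\int_0^Ty^2dt\le C\ell_0^2$.

Fix $L\ge1$, and consider times $t\le\min\{L\ell_0,T\}$. Since $\ell_0^2\le\lambda$, we have $r\ge e^{-L}$ and $\int_0^ty\,ds\le C(L\ell_0)^{1/2}\to0$. Also $|W+\beta\cE|\le y\,\cE^{1/2}$. The equations \eqref{unclosed} then give, uniformly for these times,
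$$
\cE/r^2\to\cE_0,\qquad\rho\rightharpoonup\rho_0,\qquad m/r\rightharpoonup m_0 .
$$

To follow the internal energy we use a renormalized entropy, as in \cite{BF}. By \eqref{euler}, the function $\Sigma=e^{1/2}\rho^{-1/D}/r$ satisfies
$$
(\partial_t+u\cdot\nabla_x)\Sigma=\Sigma\,(b+\beta-\psi*\rho).
$$
Let $\Gamma=1+2/D\le2$ and $z=\rho\min\{\Sigma^{2/\Gamma},K\}$, where $K>\max\Sigma(0,\cdot)^{2/\Gamma}$. The minimum is a Lipschitz function of $\Sigma$, and $\int\rho^{1-2/D}dx\le1$. The Cauchy--Schwarz inequality therefore gives
$$
\|\partial_tz+\nabla_x\cdot(zu)\|_{L^1}\le C(y+\cE^{1/2})/r,\qquad\|zu\|_{L^1}\le K\cE^{1/2}.
$$
Thus $z\rightharpoonup z_0$. Now $\rho e/r^2\ge z^\Gamma$, with equality at $t=0$. By convexity, every weak limit of $\tr\Pi/r^2=(|m|^2/\rho+2\rho e)/r^2$ is at least $\tr\Pi_0$. The total masses agree, so the limit equals $\tr\Pi_0$. Consequently $\cD/r^2\to\cD_0$, uniformly for $t\le\min\{L\ell_0,T\}$.

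If $t_1=L\ell_0<T$, the monotonicity of $\ell r^2$ gives $\ell(t_1)r(t_1)^2\le\ell_0/(2L)$. By \eqref{square} at time $t_1$,
$$
\int_{t_1}^T\ell\,\cD\,dt\le C\ell_0\int_{t_1}^T\cE\,dt\le C\ell_0\Big(\frac{\ell_0}{2L}(\cE_0+o(1))+C\ell_0^2\Big).
$$
Altogether $\int_0^T\ell\,\cD\,dt\le\ell_0^2\big(\frac12\cD_0+C/L+o(1)\big)$. As $L$ is arbitrary, \eqref{square} gives \eqref{lowerH}.

Finally, \eqref{diss} shows that
$$
\tfrac12(\widetilde\cD-\cD_0)=\int(\psi*\rho_0)\,2\rho_0(\tilde e-e_0)\,dx .
$$
We combine \eqref{upper} and \eqref{lowerH}, and let $\tilde e$ concentrate at a maximum point of $\psi*\rho_0$. This proves (4b). \qed

\section{Conclusion}

For the collision kernels and data considered here, a velocity-dependent force with quadratic cost is limited only by the conservation laws. The kinetic control problem has the same value at every Knudsen number, and its macroscopic form is the unclosed moment system with the cost of Herty and Zhou. There, existence and the exponential turnpike property hold without a regularity assumption on the solution. Our construction uses forces that vary rapidly in position and velocity. It does not decide whether the Euler problem is the correct limit for controls with a fixed Lipschitz bound, or for controls that are independent of the velocity.

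\appendix
\section{Proofs of the auxiliary lemmas}\label{App}

\begin{proof}[Proof of Lemma \ref{lemB}]
For a test function $\varphi$, the substitution $w=z+s(v-z)$ in \eqref{bog} gives
$$
-\int\fB X\cdot\nabla\varphi\,dv=\iint\varrho(z)X(w)\big(\varphi(w)-\varphi(z)\big)\,dw\,dz .
$$
So $\nabla_v\cdot\fB X=X$ when $\int X\,dv=0$. Substituting $y=(s-1)(v-z)$ and $\tau=1/(s-1)$ instead, we find
\begin{equation}\label{kernel}
\fB X(v)=-\int X(v+y)\,y\int_0^\infty\varrho(v-\tau y)(1+\tau)^{D-1}d\tau\,dy .
\end{equation}
For $|v|\le L$, this kernel and each of its derivatives in $v$ at fixed $y$ are bounded by a constant times $1+|y|^{1-D}$. This proves smoothness, and the bound in (a) for $|v|\le4$.

For $|v|\ge4$, $|z|\le1$ and $\tau=s-1\ge0$, we have $|v+\tau(v-z)|^2\ge|v|^2+\frac32\tau|v|^2$. Hence
$$
|\fB X(v)|\le C\jv^{i+1}M(v)\int_0^\infty(1+\tau)^{i+D-1}e^{-\frac32\kappa\tau|v|^2}d\tau\le C\jv^{i-1}M(v).
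$$

For (b), part (a) gives $|\fB X_n|\le(CK/L)\jv M$ when $|v|\ge L$. The kernel in \eqref{kernel}, as a function of $w=v+y$, depends continuously on $v$ in $L^1(\langle w\rangle M(w)\,dw)$. For $|v|\le L$ these kernels form a compact set, so $\fB X_n\to0$ uniformly there. Now let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lift}]
The moment vectors of the nonnegative functions in $C_c^\infty(\R^D)$ form a convex cone in a finite-dimensional space. Its dual cone consists of the nonnegative polynomials in the span of $1,v_i,v_iv_l,v_i|v|^2$. Such a polynomial has no cubic part, and it is a positive semidefinite quadratic form in $(1,v)$. So the closure of the moment cone contains the open set of all $(U,q)$ with $U$ positive definite. By convexity, this set lies in the interior of the cone.

For small $c$, subtracting the moments of $cM$ leaves $(U,q)(t,x)$ in this open set for all $(t,x)$. Each value lies in the interior of a simplex with vertices in the cone. Barycentric coordinates give a smooth nonnegative solution $\Phi'$ near each $(t,x)$, and a finite partition of unity joins these solutions.
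\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005).

\bibitem{ACH} G. Albi, Y.-P. Choi and A.-S. H\"ack, Pressureless Euler alignment system with control, arXiv:1801.10587.

\bibitem{BBBH} G. Basile, D. Benedetto, L. Bertini and D. Heydecker, Large time analysis of the rate function associated to the Boltzmann equation: dynamical phase transitions, arXiv:2501.00402.

\bibitem{BB} J.-D. Benamou and Y. Brenier, A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem, \emph{Numer. Math.} 84 (2000).

\bibitem{Bog} M.~E. Bogovskii, Solution of the first boundary value problem for the equation of continuity of an incompressible medium, \emph{Soviet Math. Dokl.} 20 (1979).

\bibitem{BCST} B. Bonnet-Weill, G. Colombo, D. Shishmintsev and E. Tr\'elat, Exponential turnpike theorems for nonlinear deterministic meanfield optimal control problems, arXiv:2603.23303.

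\bibitem{BF} J. B\v{r}ezina and E. Feireisl, Measure-valued solutions to the complete Euler system, \emph{J. Math. Soc. Japan} 70 (2018).

\bibitem{BV} T. Buckmaster and V. Vicol, Nonuniqueness of weak solutions to the Navier--Stokes equation, \emph{Ann. of Math.} 189 (2019).

\bibitem{Caflisch} R.~E. Caflisch, The fluid dynamic limit of the nonlinear Boltzmann equation, \emph{Comm. Pure Appl. Math.} 33 (1980).

\bibitem{CSY} R. Caflisch, D. Silantyev and Y. Yang, Adjoint DSMC for nonlinear Boltzmann equation constrained optimization, arXiv:2009.01363.

\bibitem{CH} X. Chen and J. Holmer, Well/ill-posedness bifurcation for the Boltzmann equation with constant collision kernel, arXiv:2206.11931.

\bibitem{DS} C. De Lellis and L. Sz\'ekelyhidi, The Euler equations as a differential inclusion, \emph{Ann. of Math.} 170 (2009).

\bibitem{FLOS} M. Fornasier, S. Lisini, C. Orrieri and G. Savar\'e, Mean-field optimal control as Gamma-limit of finite agent controls, \emph{European J. Appl. Math.} 30 (2019).

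\bibitem{FS} M. Fornasier and F. Solombrino, Mean-field optimal control, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014).

\bibitem{GHS} M. Gugat, M. Herty and C. Segala, The turnpike property for mean-field optimal control problems, \emph{European J. Appl. Math.} 35 (2024).

\bibitem{HT} S.-Y. Ha and E. Tadmor, From particle to kinetic and hydrodynamic descriptions of flocking, \emph{Kinet. Relat. Models} 1 (2008).

\bibitem{HZ1} M. Herty and Y. Zhou, Exponential turnpike property for particle systems and mean-field limit, \emph{European J. Appl. Math.} (2025).

\bibitem{HZ} M. Herty and Y. Zhou, Turnpike property for hierarchical optimal control problems: from particle systems to hydrodynamic equations, arXiv:2510.15401.

\bibitem{MS} S. Modena and L. Sz\'ekelyhidi, Non-uniqueness for the transport equation with Sobolev vector fields, \emph{Ann. PDE} 4 (2018).

\bibitem{Nishida} T. Nishida, Fluid dynamical limit of the nonlinear Boltzmann equation to the level of the compressible Euler equation, \emph{Comm. Math. Phys.} 61 (1978).

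\bibitem{OAI} OpenAI, Nonuniqueness for the periodic hard-sphere Boltzmann equation, preprint (2026), github.com/openai/math.

\end{thebibliography}

\end{document}
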